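\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\vol}{\operatorname{vol}}

\title{\bf Exact Matching for Robust Data Pruning:\\ Exponential Rates up to the Breakdown Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust data pruning selects $k$ out of $n$ samples in $\R^d$, almost half of which may be corrupted, so that the subset represents the clean data. Geometric Median (GM) Matching does this greedily, and its guarantee is convergence to a neighborhood of the clean mean at rate $O(1/k)$. We show that the optimum of the same objective converges {\bf exponentially fast}. For samples from any density the rate is $e^{-\Omega(k/d)}$. For any bounded density it is $(Ck/n)^{(1-o(1))k/d}$, and this {\bf exponent is optimal}. Both bounds keep the {\bf breakdown point $1/2$} against an adversary who sees all the samples, and they hold with a smaller neighborhood. For isotropic log-concave data they apply as soon as $k$ exceeds a constant multiple of $d$, so $O(d)$ unweighted samples retain the accuracy of any robust estimator up to a factor of two and a negligible term. In fixed dimension, the subset can be computed to any inverse-polynomial accuracy in polynomial time.
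\end{abstract}

\section{Background}

Data pruning replaces a large training set by a small subset with similar statistics. A basic requirement is that the subset reproduce the mean of the data in an embedding space. Uniform sampling achieves error $O(1/\sqrt k)$ with $k$ samples, and herding \cite{welling,cws} achieves $O(1/k)$ in finite dimension. Both aim at the empirical mean, which a single outlier can move arbitrarily far. Acharya, Dhillon and Sanghavi \cite{ads} therefore studied pruning in the following model.

\begin{definition}[{\bf Gross corruption}]
Given $x_1,\dots,x_n\in\R^d$, an adversary who sees them all chooses a set $G\subseteq[n]$ with $|G|=(1-\psi)n$, where $\psi<1/2$, and replaces the samples outside $G$ by arbitrary vectors. We observe the result, but not $G$.
\end{definition}

Write $\mu^S$ and $\Sigma_S$ for the mean and covariance of the observed points indexed by $S$. Let $v=\operatorname{tr}\Sigma_G$, and let $D$ be the diameter of the clean points. GM Matching runs herding toward the geometric median. With an exact median, the main theorem of \cite{ads} states that $\mu^S$ approaches, at rate $O(1/k)$, a neighborhood of $\mu^G$ whose mean squared radius is the expectation of
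\begin{equation}\label{eq:old}
\frac{8(1-\psi)^2}{(1-2\psi)^2}\,v .
\end{equation}
The later version \cite{asdd} has the same rate, and we know of no faster published rate under gross corruption. The conclusion of \cite{ads} asks about other combinatorial solvers, and about gains from structural assumptions. We address both questions.

{\bf Fast rates without corruption:} For worst-case data the rate $1/k$ cannot be beaten, and in unbounded dimension neither can $1/\sqrt k$ \cite{hmsy}. Random data allow far more cancellation. This is known for random subset sums \cite{lueker,becchetti}, for signed sums of random vectors \cite{tmr}, and for sub-samples chosen to estimate a mean \cite{bb}. The closest result is that of Borst, Dadush and Mikulincer \cite[Theorem 4]{bdm}. It concerns log-concave samples with identity covariance and $\mathrm{poly}(d)\log n\le k\le n/\mathrm{poly}(d)$. They find subsets of size $\Theta(k)$ whose sums come within $e^{-\Omega(k/d)}$ of every target at distance $O(\sqrt k/(d\log d))$ from the expected sum.

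{\bf Randomness vs robustness:} These results concern independent samples, and the samples that survive an adversary are not independent. There are exponentially many choices of $G$. One choice moves the expected $k$-sum by order $k$. Another keeps the points with the largest values of $\cos\langle\xi,x_i\rangle$, which plants lattice-like structure at any desired frequency $\xi$. We prove that the cancellation nevertheless survives in {\bf every} set containing half of the samples, with the optimal exponent.

\section{Exact Matching}

Let $m\in\R^d$ be any center computed from the observed data, such as the geometric median. We study the objective of \cite{ads}, solved to optimality.

\begin{center}
\fbox{\begin{minipage}{0.9\linewidth}
{\bf Exact Matching.} Compute a robust center $m$, and return a set $S\subseteq[n]$ with $|S|=k$ that minimizes $\|\mu^S-m\|$.
\end{minipage}}
\end{center}

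To go below $1/k$ one must exclude lattice data. We use a Cram\'er-type condition on the original samples. Nothing is assumed about the corrupted ones.

\begin{definition}[{\bf Smooth samples}]
Let $x_1,\dots,x_n$ be independent, with laws $P_i$ and $\widehat P_i(\xi)=\E e^{\ii\langle\xi,x_i\rangle}$. They are \emph{$\tau$-smooth} if $|\widehat P_i(\xi)|\le 1/100$ for all $i$ and all $\|\xi\|\ge1/\tau$. For an even integer $r\ge2$, they are \emph{$(\tau,r)$-smooth} if moreover $\int|\widehat P_i|^r\le 2\vol\{\|\xi\|\le1/\tau\}$ for all $i$.
\end{definition}

This covers the following cases.
\begin{itemize}
\item I.i.d.\ samples from any density are $\tau$-smooth for small $\tau$, by the Riemann--Lebesgue lemma. If the density is bounded, they are $(\tau,2)$-smooth for small $\tau$, by Plancherel's theorem.
\item Samples from an isotropic log-concave law are $(1/200,2d)$-smooth. So are uniform samples from the sphere of radius $\sqrt d$, for $d\ge3$. In both cases the one-dimensional marginal densities are unimodal and at most $1$, so $|\widehat P_i(\xi)|\le2/\|\xi\|$.
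\item An arbitrary dataset with independent $N(0,\sigma^2I)$ noise added is $(\sigma/200,2d)$-smooth.
\end{itemize}

\begin{theorem}\label{th:main}
There are absolute constants $c,C>0$ with the following property. Fix $k\ge1$. Exact Matching satisfies
\begin{equation}\label{eq:main}
\|\mu^S-m\|\le\big(\|m-\mu^G\|-\rho\big)_++\varepsilon,
\qquad
\|\mu^S-\mu^G\|\le2\|m-\mu^G\|+\varepsilon
\end{equation}
in each of the following settings.
\begin{enumerate}
\item[(i)] For arbitrary samples and $k\le|G|$, with $\rho=0$ and $\varepsilon=D\sqrt d/(2k)$.
\item[(ii)] For $\tau$-smooth samples, with probability at least $1-e^{-cn}$, whenever $C(d+v/\tau^2)\le k\le|G|/2$, with
\[
\rho=c\tau,\qquad \varepsilon=\tau\,e^{-ck/d}.
\]
\item[(iii)] For $(\tau,r)$-smooth samples and fixed $\eta\in(0,1/2]$, with probability at least $1-2e^{-k/2}$, whenever $C\eta^{-2}(d+r+v/\tau^2)\le k\le n/C$, with
\[
\rho=c\eta\tau,\qquad \varepsilon=\tau\Big(\frac{Ck}{n}\Big)^{(1-\eta)k/d}.
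\]
\end{enumerate}
The events in (ii) and (iii) depend only on the original samples. On them, \eqref{eq:main} holds for all $\psi<1/2$, all adversaries and all centers $m$ simultaneously.
\end{theorem}

Parts (ii) and (iii) are the contribution of this paper. Part (i) is classical rounding in the style of \cite{bf}. We include it to show that the same selector keeps the $1/k$ rate when smoothness fails. The first inequality in \eqref{eq:main} says that a center within $\rho$ of $\mu^G$ is reproduced up to $\varepsilon$. The second gives the neighborhood.

\begin{corollary}\label{cor:radius}
In each setting of Theorem~\ref{th:main}:
\begin{enumerate}
\item[(a)] If $m$ is a geometric median, that is, a minimizer of the sum of distances to the observed points, then $\|\mu^S-\mu^G\|\le2\sqrt{v/(1-2\psi)}+\varepsilon$.
\item[(b)] If $m=\mu^T$, where $T$ minimizes $\|\Sigma_T\|_{\rm op}$ among sets of size $(1-\psi)n$, then $\|\mu^S-\mu^G\|\le4\sqrt{\psi\|\Sigma_G\|_{\rm op}/(1-2\psi)}+\varepsilon$.
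\end{enumerate}
\end{corollary}

Since $(1-\psi)^2\ge1-2\psi$, the squared radius in (a) is at most half of \eqref{eq:old}. The center in (b) and its analysis follow \cite{scv}. That radius has the optimal order under a covariance bound, and a center of the same quality is computable in polynomial time \cite{css}.

The rate matters most when the center is accurate. Take isotropic log-concave or spherical samples. By Chebyshev's inequality, with probability $1-O(1/n)$ every $G$ has $v\le\frac2n\sum_i\|x_i\|^2\le4d$. Apply (iii) with $\eta=1/2$ and $k=C'd$ for a large absolute constant $C'$. If $n\ge(CC')^2d$, then
\[
\|\mu^S-\mu^G\|\le2\|m-\mu^G\|+(d/n)^{10}.
\]
So {\bf $O(d)$ samples suffice, however large $n$ is}. By comparison, a bound of order $d/k$ needs $k\gtrsim\sqrt{nd}$ just to reach the sampling error $\sqrt{d/n}$.

\subsection{Sharpness and Computation}

\begin{theorem}\label{th:lower}
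Let $\psi=0$ and $1\le k\le n/2$.
\begin{enumerate}
\item[(a)] For i.i.d.\ samples with density at most $L^d$, with probability at least $1-2^{-d}$, every $k$-subset satisfies
\[
\|\mu^S-\mu^G\|\ge\frac{\sqrt d}{17Lk}\Big(\frac k{en}\Big)^{k/d}.
\]
For $N(0,I)$ samples, the prefactor can be replaced by $\frac15\sqrt{d/k}$.
\item[(b)] For points on the sphere of radius $\sqrt d$, if $S\subset S'$ have sizes $k$ and $k+1$, then $\mu^S$ or $\mu^{S'}$ is at distance at least $(\sqrt d-\|\mu^G\|)/(2k+1)$ from $\mu^G$.
\item[(c)] If $d=1$ and the points are $+1$ and $-1$ in equal numbers, then $|\mu^S-\mu^G|\ge1/k$ for every $S$ of odd size $k$.
\end{enumerate}
\end{theorem}

For Gaussian samples and $k\ge d$, the bound in (a) is at least $(ck/n)^{k/d}$. Hence the exponent $k/d$ is optimal uniformly in the dimension, and corruption does not change its leading constant. By (b), a method with nested outputs, such as GM Matching, cannot have a rate faster than $1/k$ on spherical data, to which Theorem~\ref{th:main}(iii) applies. By (c), smoothness cannot simply be dropped.

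\begin{proposition}\label{prop:alg}
Given $m$, a bound $D'\ge D$ and $\zeta>0$, one can find a $k$-subset that satisfies Theorem~\ref{th:main} with $\varepsilon+\zeta$ in place of $\varepsilon$, using $\mathrm{poly}(n,d)\,\big(9k(1+D'/\zeta)\big)^d$ arithmetic operations.
\end{proposition}

In settings (ii) and (iii) we have $D\le2\sqrt{nv}\le2n\tau$. Accuracy $\zeta=\tau n^{-A}$ therefore costs $n^{O(Ad)}$ operations for any $A\ge1$. There is evidence that a cost polynomial in $d$ is impossible. For $k=n/2$ and $\psi=0$, the vector $n(\mu^S-\mu^G)$ is a signed sum of the samples. Vafa and Vaikuntanathan \cite{vv} consider Gaussian samples, a constant $\gamma>0$, and $n$ a suitable polynomial in $d$. Under worst-case lattice assumptions, they show that it is hard to find a signed sum of sup norm at most $\sqrt d\,(d/n)^{\gamma}$.

\section{Conclusion}

On smooth data, the $1/k$ rate of GM Matching is a limitation of nested selection. The matching objective itself converges exponentially, with the optimal exponent, at every corruption level below $1/2$. Our algorithm is exponential in $d$, and we make no empirical claims. It remains open to find the optimal rate under corruption when $k$ is below the threshold of Theorem~\ref{th:main}, and to find the exact lower-order term in the exponent.

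\clearpage
\begin{center}{\Large\bf Supplementary Material}\end{center}

\section{Complete Proofs}

The proof has three ingredients. First, in every large set of samples, the slightly blurred law of a random subset sum has almost no energy at high frequencies. Second, two nearby densities with this property must overlap. Together these give (ii). Third, for the sharp exponent we use overlap only to show that the set of missed targets has tiny volume, and we then avoid that set with $r$ further samples. Fourier methods for such existence problems appear in \cite{hr,bdm}. Those proofs compare the low frequencies with a Gaussian. The overlap lemma replaces that comparison, and this is what allows $k$ to be linear in $d$.

{\bf Notation:} Rescale so that $\tau=1$. For $I\subseteq[n]$, let $s_I=\sum_{i\in I}x_i$ and $\bar x_I=s_I/|I|$. Both refer to the \emph{original} samples. Let $\nu_{I,j}$ be the law of $s_S$ for a uniformly random $j$-subset $S$ of $I$, with the samples held fixed. Let $P=\frac1n\sum_iP_i$. Let $B$ be the closed unit ball, $\omega=\vol B$ and $w=\omega/(2\pi)^d$. The standard bounds $(2/\sqrt d)^d\le\omega\le(2\pi e/d)^{d/2}$ give
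\begin{equation}\label{eq:vol}
(2d)^{-d}\le w\omega\le(e/d)^d .
\end{equation}
With $\widehat g(\xi)=\int e^{\ii\langle\xi,x\rangle}g(x)\,dx$, define the high-frequency energy
\[
H(g)=(2\pi)^{-d}\int_{\|\xi\|>1}|\widehat g(\xi)|^2\,d\xi .
\]
It is unchanged by translating $g$ or by the reflection $x\mapsto-x$. All constants $c_j,C_j$ are positive and absolute.

\subsection{Intermediate Lemmas}

The first lemma is an uncertainty principle. The use of Remez's inequality along lines follows Kovrijkine \cite{kov}. That inequality states that a real polynomial $T$ of degree at most $N$ satisfies $\sup_{[0,1]}|T|\le(4/|E|)^N\sup_E|T|$ for every $E\subseteq[0,1]$ of measure $|E|>0$.

\begin{lemma}[Overlap]\label{lem:overlap}
Let $K$ be a ball of radius $R\ge d$. Let $g_1,g_2\in L^2(\R^d)$ be probability densities with $\int_Kg_j\ge1/2$ and $H(g_j)\le we^{-500R}$. Then $\int g_1g_2>0$.
\end{lemma}

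\begin{proof}
Write $g_j=F_j+h_j$, where $\widehat F_j=\widehat g_j\mathbf 1_B$. Then $\|F_j\|_2\le\sqrt w$ and $\|h_j\|_2\le\sqrt w\,e^{-250R}$. The function $F_j$ is real, and it extends to an entire function with $|F_j(x+\ii y)|\le we^{\|y\|}$.

By \eqref{eq:vol}, $\vol K\le(eR/d)^d/w\le e^R/w$. Cauchy--Schwarz gives $\int_KF_j\ge1/2-e^{R/2-250R}\ge1/4$. Hence there is $y_j\in K$ with $F_j(y_j)\ge we^{-R}/4$.

Suppose that $g_1g_2=0$ almost everywhere. Then $F_1F_2=-(F_1h_2+h_1F_2+h_1h_2)$, so $\|F_1F_2\|_1\le3we^{-250R}$. The Fourier transform of $F_1F_2$ is supported in $2B$, so by inversion
\[
\|F_1F_2\|_\infty\le2^dw\,\|F_1F_2\|_1\le w^2e^{-246R}.
\]
Put $p_j(t)=F_j(y_1+t(y_2-y_1))/w$. Both $p_1$ and $p_2$ reach $e^{-R}/4$ on $[0,1]$. By the last display, one of them, say $p$, satisfies $|p|\le e^{-123R}$ on a subset of $[0,1]$ of measure at least $1/2$.

On the complex disc $|t|\le16$ we have $|p|\le e^{32R}$. By Cauchy's estimates, the Taylor polynomial of $p$ at $0$ of degree $N=\lceil52R\rceil\le53R$ is within $e^{32R}16^{-N}$ of $p$ on $[0,1]$. Remez's inequality now yields
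\[
\sup_{[0,1]}|p|\le8^Ne^{-123R}+2e^{32R}2^{-N}\le e^{-12R}+2e^{-4R}<e^{-R}/4,
\]
since $R\ge1$. This is a contradiction.
\end{proof}

The next lemma handles sampling without replacement, by a standard contour estimate.

\begin{lemma}\label{lem:sym}
Let $N=|I|$, $1\le j\le3N/4$ and $a(\xi)=\big|\frac1N\sum_{i\in I}e^{\ii\langle\xi,x_i\rangle}\big|$. Then, pointwise,
\[
|\widehat\nu_{I,j}|\le\big(5\max\{a,\sqrt{j/N}\}\big)^j
\qquad\text{and}\qquad
|\widehat\nu_{I,j}|\le\sqrt{8j}\,e^{-j(1-a)/4}.
\]
\end{lemma}

\begin{proof}
The coefficient of $u^j$ in $\prod_{i\in I}(1+ue^{\ii\langle\xi,x_i\rangle})$ is $\binom Nj\widehat\nu_{I,j}(\xi)$. Apply Cauchy's estimate on $|u|=t$, and the AM--GM inequality to the squared moduli of the factors. This gives
\[
\tbinom Nj|\widehat\nu_{I,j}|\le t^{-j}(1+t^2+2ta)^{N/2}.
\]
Let $p=j/N$. For $t=p/\max\{a,\sqrt p\}$, the right side is at most $t^{-j}e^{3j/2}$. Since $\binom Nj\ge p^{-j}$, the first bound follows. For $t=p/(1-p)$, the right side equals
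\[
p^{-j}(1-p)^{j-N}\big(1-2p(1-p)(1-a)\big)^{N/2}.
\]
The second bound follows from $1-p\ge1/4$ and the Stirling estimate $\binom Njp^j(1-p)^{N-j}\ge(8j)^{-1/2}$.
\end{proof}

We next describe all possible deletions at once. This is a dense model statement. The Hahn--Banach approach to such statements is due to \cite{gowers,rttv}, and it was applied to random sets in \cite{cg}.

\begin{lemma}[Dense model]\label{lem:dense}
Let the samples be independent. Fix a probability measure $\lambda$ on $\R^d$ and an integer $\ell\ge1$. With probability at least $1-e^{-\ell}$, for every $I\subseteq[n]$ there is a measurable $f:\R^d\to[0,1]$ such that
\[
\Big\|\frac1n\sum_{i\in I}e^{\ii\langle\cdot,x_i\rangle}-\widehat{fP}\Big\|_{L^{2\ell}(\lambda)}\le4\sqrt{\ell/n}.
\]
\end{lemma}

\begin{proof}
For $h$ in the unit ball of the dual of $L^{2\ell}(\lambda)$, let $T_h(x)=\operatorname{Re}\int h(\xi)e^{\ii\langle\xi,x\rangle}d\lambda(\xi)$, so that $|T_h|\le1$. Define
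\[
Z=\sup_h\Big[\frac1n\sum_{i=1}^nT_h(x_i)_+-\int(T_h)_+\,dP\Big].
\]
Let $\sigma_i$ be independent random signs. The contraction principle \cite[Section 4.2]{lt} states that $\E\sup_t\sum_i\sigma_i\varphi(t_i)\le\E\sup_t\sum_i\sigma_it_i$ when $\varphi$ is $1$-Lipschitz and $t$ ranges over a bounded set. Symmetrization, contraction, Jensen's inequality and Khintchine's inequality give
\[
\E Z\le2\,\E\sup_h\frac1n\sum_i\sigma_iT_h(x_i)
=2\,\E\Big\|\frac1n\sum_i\sigma_ie^{\ii\langle\cdot,x_i\rangle}\Big\|_{L^{2\ell}(\lambda)}\le2\sqrt{2\ell/n}.
\]
Changing one sample changes $Z$ by at most $1/n$. By McDiarmid's inequality, with probability at least $1-e^{-\ell}$ we have $Z\le\E Z+\sqrt{\ell/(2n)}<4\sqrt{\ell/n}$.

For every $I$ and every $h$,
\[
\frac1n\sum_{i\in I}T_h(x_i)\le\int(T_h)_+\,dP+Z=\sup_{0\le f\le1}\int T_hf\,dP+Z.
\]
By the Hahn--Banach theorem, the $L^{2\ell}(\lambda)$ distance from $\frac1n\sum_{i\in I}e^{\ii\langle\cdot,x_i\rangle}$ to the convex set $\{\widehat{fP}:0\le f\le1\}$ is therefore at most $Z$.
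\end{proof}

For $\delta>0$, let $\phi$ be the uniform density on $\delta B$. By \eqref{eq:vol},
\begin{equation}\label{eq:phi}
\|\phi\|_2^2=1/(\omega\delta^d)\le w\,(2d/\delta)^d .
\end{equation}

\begin{lemma}[Energy after deletions]\label{lem:energy}
There are $c_0,c_2\le1\le C_1$ with the following property. Let the samples be $1$-smooth. Fix $\delta>0$ and an integer $1\le\ell\le c_0n$, and put $\Lambda=(2d/\delta)^d(C_1\ell/n)^\ell$. With probability at least $1-e^{-\ell}$, the following hold for every $I$ with $|I|\ge n/8$.
\begin{enumerate}
\item[(a)] For every probability measure $u$ and every $1\le j\le3|I|/4$,
\[
H(u*\phi*\nu_{I,j})\le C_1e^{-c_2j}\|u*\phi\|_2^2+w\Lambda .
\]
\item[(b)] If the samples are $(1,r)$-smooth and $r\le\ell$, then
\[
H(\phi*\nu_{I,\ell})\le w\big(C_1\,80^re^{-c_2\ell}+\Lambda\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\lambda$ be the probability measure with density $|\widehat\phi|^2/((2\pi)^d\|\phi\|_2^2)$. Apply Lemma~\ref{lem:dense} to the average of $\lambda$ and the point mass at $0$. Given $I$ and the resulting $f$, put
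\[
Q=\frac n{|I|}fP\le8P,\qquad q=|\widehat Q|,\qquad
\Delta(\xi)=\Big|\frac1{|I|}\sum_{i\in I}e^{\ii\langle\xi,x_i\rangle}-\widehat Q(\xi)\Big|.
\]
Since $8\cdot4\cdot2^{1/(2\ell)}\le48$, both $\|\Delta\|_{L^{2\ell}(\lambda)}$ and $\Delta(0)=|1-Q(\R^d)|$ are at most $48\sqrt{\ell/n}$.

We first bound $q$ away from $1$. Fix $\|\xi\|\ge1$. Choose $\theta$ so that $q(\xi)=\int\cos Y\,dQ$, where $Y(x)=\langle\xi,x\rangle-\theta$. Expanding the square and using smoothness at the nonzero multiples of $\xi$,
\[
\int\Big|\frac1{100}\sum_{t=1}^{100}e^{\ii tY}\Big|^2dP\le\frac1{100}+\frac1{100}.
\]
By continuity, there is $c_1\in(0,1/4)$ such that the integrand is at least $1/2$ whenever $\cos Y>1-4c_1$. That set has $P$-measure at most $1/25$, and hence $Q$-measure less than $1/3$. So, if $c_0$ is small enough,
\[
q(\xi)\le(1-4c_1)(1+\Delta(0))+4c_1/3\le1-2c_1 .
\]
In the notation of Lemma~\ref{lem:sym} we have $a\le q+\Delta$. With $c_2=c_1/8$ and $C_1$ large, the second bound of that lemma gives
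\begin{equation}\label{eq:decay}
|\widehat\nu_{I,j}(\xi)|\le\tfrac12C_1e^{-c_2j}\qquad\text{whenever }\|\xi\|\ge1\text{ and }\Delta(\xi)\le c_1 .
\end{equation}
We also take $C_1\ge(510/c_1)^2$ and $c_0\le3/32$.

(a) By \eqref{eq:decay}, the bound $|\widehat\nu_{I,j}|\le1$ and Plancherel's theorem, the frequencies with $\Delta\le c_1$ contribute at most the first term. The others contribute at most $\|\phi\|_2^2\,\lambda(\Delta>c_1)$. This is at most $w\Lambda$, by \eqref{eq:phi} and Markov's inequality for $\Delta^{2\ell}$.

(b) Write $\nu=\nu_{I,\ell}$ and $b=\Delta+\sqrt{\ell/|I|}$. Then $\|b\|_{L^{2\ell}(\lambda)}\le51\sqrt{\ell/n}$, and Lemma~\ref{lem:sym} gives $|\widehat\nu|\le(5(q+b))^\ell$. Where $b\ge c_1q$, we have $|\widehat\nu|^2\le(10b/c_1)^{2\ell}$. These frequencies contribute at most $w\Lambda$.

At the remaining frequencies with $\|\xi\|>1$, we have $\Delta\le c_1$ and $|\widehat\nu|\le(10q)^\ell$. Using $r\le\ell$ and \eqref{eq:decay},
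\[
|\widehat\nu|^2\le|\widehat\nu|\cdot|\widehat\nu|^{r/\ell}\le\tfrac12C_1e^{-c_2\ell}(10q)^r .
\]
By convexity, $\int|\widehat P|^r\le2\omega$. So the convolution power $P^{*r/2}$ has a density with squared $L^2$ norm at most $2w$. Since $0\le Q^{*r/2}\le8^{r/2}P^{*r/2}$, Plancherel's theorem gives $(2\pi)^{-d}\int q^r\le2\cdot8^rw$. Together with $|\widehat\phi|\le1$, this proves (b).
\end{proof}

\begin{lemma}[Splitting]\label{lem:split}
Let $k=k_1+\dots+k_t$ with $1\le k_j\le\lfloor|G|/t\rfloor$. There are disjoint sets $G_1,\dots,G_t\subseteq G$ of size $\lfloor|G|/t\rfloor$ such that, for each $j$:
\begin{itemize}
\item $k_j\|\bar x_{G_j}-\mu^G\|\le\sqrt{kv}$;
\item at least $3/4$ of the $k_j$-subsets $S_j\subseteq G_j$ satisfy $\|s_{S_j}-k_j\mu^G\|\le2\sqrt{kv}$.
\end{itemize}
\end{lemma}

\begin{proof}
Choose the disjoint sets $G_j$, and then the subsets $S_j$, uniformly at random. Each $S_j$ is a uniform $k_j$-subset of $G$, so $\E\|s_{S_j}-k_j\mu^G\|^2\le k_jv$. Fix a choice of the $G_j$ for which the conditional expectations sum to at most $kv$. Then apply Jensen's and Markov's inequalities.
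\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

We restate the task in terms of the clean points alone. It suffices to prove, in each setting, that
\begin{equation}\label{eq:cover}
\text{for every }z\in\mu^G+\rho B\text{ there is }S^*\subseteq G\text{ with }|S^*|=k\text{ and }\|\mu^{S^*}-z\|\le\varepsilon .
\end{equation}
Indeed, let $z$ be the point of $\mu^G+\rho B$ nearest to $m$. Then $\|\mu^S-m\|\le\|\mu^{S^*}-m\|$ gives the first inequality in \eqref{eq:main}, and the triangle inequality gives the second.

In parts (ii) and (iii), the constants $C$ and $1/c$ are taken large in terms of all the other constants. We may assume that the conditions on $k$ hold with $v$ replaced by $0$ and $|G|$ by $n$, since otherwise there is nothing to prove. Throughout, $S_j$ is a uniform $k_j$-subset of $G_j$, and $W$ is an independent vector with density $\phi$.

\medskip\noindent{\bf Part (i).} The polytope
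\[
\Big\{a\in[0,1]^G:\ \sum_ia_i=k,\ \sum_ia_ix_i=k\mu^G\Big\}
\]
contains the constant vector $k/|G|$. So it has a vertex, which has at most $d+1$ fractional coordinates. While fractional coordinates remain, there are at least two. Transfer weight between two of them until one becomes integral, choosing the direction at random so that the transfer has mean zero. The transfer lies in an interval of length at most $1$, so its variance is at most $1/4$. After at most $d$ steps we obtain the indicator of a $k$-set $S^*$. The increments of $\sum_ia_ix_i$ are martingale differences, so $\E\|s_{S^*}-k\mu^G\|^2\le dD^2/4$. This proves \eqref{eq:cover}.

\medskip\noindent{\bf Part (ii).} Set
\[
c_3=\min\Big\{c_0,\frac1{eC_1}\Big\},\quad \gamma=\frac{\min\{c_2,c_3\}}9,\quad \ell=\lfloor c_3n\rfloor,\quad \delta=2d\,e^{-\gamma k/d},\quad R=\frac{\gamma k}{500}.
\]
We work on the event of Lemma~\ref{lem:energy}, which has probability at least $1-e^{-cn}$. Here $\Lambda\le e^{\gamma k-\ell}$ and $\ell\ge c_3k$.

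Given $G$ and $z$, apply Lemma~\ref{lem:split} with $k_1=\lfloor k/2\rfloor$ and $k_2=\lceil k/2\rceil$. Then $|G_j|\ge n/8$ and $k/3\le k_j\le3|G_j|/4$. Let $g_1$ and $g_2$ be the densities of $s_{S_1}+W$ and $kz-s_{S_2}-W$. Lemma~\ref{lem:energy}(a), with $u$ a point mass, and \eqref{eq:phi} give
\[
H(g_j)\le we^{\gamma k}\big(C_1e^{-c_2k/3}+e^{-c_3k}\big)\le we^{-\gamma k}=we^{-500R}.
\]
Both densities put mass at least $3/4$ within distance $2\sqrt{kv}+ck+2d$ of $k_1\mu^G$. This distance is at most $R$, because $k\ge C(d+v)$. By Lemma~\ref{lem:overlap}, the densities overlap. Hence some $S_1,S_2$ satisfy $\|s_{S_1}+s_{S_2}-kz\|\le2\delta$. Their disjoint union proves \eqref{eq:cover}, as $2\delta/k\le e^{-\gamma k/d}$.

\medskip\noindent{\bf Part (iii).} Set $k_3=r$, $k_2=\lceil\eta k/2\rceil$ and $k_1=k-k_2-k_3\ge(1-\eta)k$. Set also
\[
\ell=k_1,\qquad\delta=2d\,(eC_1k/n)^{k_1/d}\le2d,\qquad R=c_2\eta k/2000,\qquad V=e^{-160r}/(8w).
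\]
Then $\Lambda\le e^{-k_1}$. For every $G$ that satisfies the hypothesis,
\begin{equation}\label{eq:room}
4\sqrt{kv}+2d+c\eta k\le R/2 .
\end{equation}
For disjoint sets $I_1,I_2$ of size at least $n/8$, define the \emph{missed set} $U(I_1,I_2)$ as follows. It consists of the points of the ball $k_1\bar x_{I_1}+k_2\bar x_{I_2}+(R/2)B$ that are at distance more than $2\delta$ from every $s_{J_1}+s_{J_2}$ with $J_j\subseteq I_j$ and $|J_j|=k_j$.

\smallskip\emph{Step 1: further samples avoid a small missed set.} Fix a deterministic $\delta$-net $\mathcal N$ of $kB$ with
\[
|\mathcal N|\le(3k/\delta)^d\le(ek/d)^d(n/k)^k\le e^{2n}.
\]
Fix $y\in\mathcal N$ and disjoint sets $I_1,I_2,I_3$ of size at least $n/8$. Write $U=U(I_1,I_2)$ and $t=k\bar x_{I_1}+y$. Let $\Phi$ be the fraction of $r$-subsets $J\subseteq I_3$ with $t-s_J\in U$. Call the tuple $(y,I_1,I_2,I_3)$ \emph{bad} if $\vol U\le V$ and $\Phi\ge1/2$.

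Condition on the samples in $I_1\cup I_2$. This fixes $U$ and $t$. Suppose that $\vol U\le V$. By Fourier inversion and H\"older's inequality, each $s_J$ has density at most $(2\pi)^{-d}\int\prod_{i\in J}|\widehat P_i|\le2w$. Thus
\[
\Pr(t-s_J\in U)\le p:=e^{-160r}/4 .
\]
We now use Hoeffding's argument for $U$-statistics \cite{hoeffding}. Let $M=\lfloor|I_3|/r\rfloor\ge n/(16r)$. An ordering of $I_3$ defines $M$ consecutive disjoint $r$-blocks, whose indicators are independent. The variable $M\Phi$ is the average, over all orderings, of the sum of these indicators. By convexity, $\E\,p^{-M\Phi}\le2^M$. Markov's inequality gives
\[
\Pr(\Phi\ge1/2)\le(4p)^{M/2}=e^{-80rM}\le e^{-5n}.
\]
There are at most $4^ne^{2n}$ tuples, so with probability at least $1-e^{-n}$ none is bad. From now on we work on the intersection of this event with the event of Lemma~\ref{lem:energy}. It has probability at least $1-2e^{-k/2}$.

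\smallskip\emph{Step 2: the missed set is small.} Given $G$, take $G_1,G_2,G_3$ from Lemma~\ref{lem:split}. Each has size at least $n/8$. Let $U=U(G_1,G_2)$ and $o=k_1\bar x_{G_1}+k_2\bar x_{G_2}$. Then
\begin{equation}\label{eq:o}
\|o-(k_1+k_2)\mu^G\|\le2\sqrt{kv}.
\end{equation}
Suppose that $\vol U>V$, and let $Y$ be independent and uniform on $U$. Let $g_1$ and $g_2$ be the densities of $s_{S_1}+W$ and $Y-s_{S_2}-W$. By the definition of $U$, we have $g_1g_2=0$. By Lemma~\ref{lem:split}, \eqref{eq:room} and \eqref{eq:o}, both densities put mass at least $3/4$ on $k_1\mu^G+RB$.

Apply Lemma~\ref{lem:energy}(b) to $g_1$. Apply Lemma~\ref{lem:energy}(a) to the reflection of $g_2$, with $u$ the law of $-Y$, for which $\|u*\phi\|_2^2\le1/\vol U<1/V$. We obtain
\[
H(g_1)\le w\big(C_1\,80^re^{-c_2k_1}+e^{-k_1}\big),\qquad
H(g_2)\le w\big(8C_1e^{160r-c_2k_2}+e^{-k_1}\big).
\]
Since $k_1,k_2\ge\eta k/2$ and $\eta k\ge Cr$, both are at most $we^{-c_2\eta k/4}=we^{-500R}$. This contradicts Lemma~\ref{lem:overlap}. Hence $\vol U\le V$.

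\smallskip\emph{Step 3: reaching the target.} Let $\|z-\mu^G\|\le c\eta$. Then $\|kz-k\bar x_{G_1}\|\le c\eta k+2\sqrt{kv}\le k$. So some $t\in k\bar x_{G_1}+\mathcal N$ is within $\delta$ of $kz$. By Lemma~\ref{lem:split}, \eqref{eq:o} and \eqref{eq:room}, at least $3/4$ of the $r$-subsets $J\subseteq G_3$ satisfy
\[
\|t-s_J-o\|\le\delta+c\eta k+4\sqrt{kv}\le R/2 .
\]
By Steps 1 and 2, fewer than half of the $r$-subsets satisfy $t-s_J\in U$. Hence, for some $J$, the point $t-s_J$ lies in $o+(R/2)B$ but not in $U$. It is therefore within $2\delta$ of some $s_{J_1}+s_{J_2}$, with $J_j\subseteq G_j$ and $|J_j|=k_j$. The set $S^*=J_1\cup J_2\cup J\subseteq G$ has exactly $k$ elements, and
\[
\|\mu^{S^*}-z\|\le\frac{3\delta}k=\frac{6d}k\Big(\frac{eC_1k}n\Big)^{k_1/d}\le\Big(\frac{Ck}n\Big)^{(1-\eta)k/d}.
\]
This proves \eqref{eq:cover}, and with it the theorem. \qed

\subsection{Proof of Corollary~\ref{cor:radius}}

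By \eqref{eq:main}, it suffices to bound $t=\|m-\mu^G\|$. We may assume $t>0$.

(a) Let $u=(\mu^G-m)/t$. For $i\in G$, let $a_i=\langle x_i-m,u\rangle/\|x_i-m\|$, with $a_i=-1$ if $x_i=m$. The one-sided derivative of the sum of distances at $m$ in direction $u$ is nonnegative. A clean point contributes $-a_i$ to it, and a corrupted point contributes at most $1$. So the average of the $a_i$ is at most $\alpha=\psi/(1-\psi)$.

Over $G$, the average of $\|x_i-m\|a_i$ is $t$, and the average of $\|x_i-m\|^2$ is $t^2+v$. Also $(a_+)^2\le(1+a)/2$ on $[-1,1]$. Cauchy--Schwarz therefore gives $t^2\le(t^2+v)(1+\alpha)/2$. This rearranges to $t^2\le v/(1-2\psi)$.

(b) If $J\subseteq I$ and $|J|=p|I|>0$, then Cauchy--Schwarz against $\mathbf 1_J-p$ gives $\|\mu^J-\mu^I\|^2\le\|\Sigma_I\|_{\rm op}(1-p)/p$. The set $T\cap G$ makes up a fraction $p\ge(1-2\psi)/(1-\psi)$ of both $T$ and $G$, and $\|\Sigma_T\|_{\rm op}\le\|\Sigma_G\|_{\rm op}$. Hence $t\le2\sqrt{\psi\|\Sigma_G\|_{\rm op}/(1-2\psi)}$. \qed

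\subsection{Proof of Theorem~\ref{th:lower}}

(a) Fix $S$. Each sample in $S$ enters $\mu^S-\mu^G$ with coefficient $1/k-1/n\ge1/(2k)$. So this vector has density at most $A^d$, with $A=2kL$. For Gaussian samples it has law $N(0,(1/k-1/n)I)$, and we may take $A=\sqrt{k/\pi}$. By a union bound, the probability that some $k$-subset has error at most $t$ is at most
\[
(en/k)^k\big(At\sqrt{2\pi e/d}\big)^d .
\]
For the stated values of $t$, this is at most $2^{-d}$.

(b) If $x$ is the added point, then $(k+1)(\mu^{S'}-\mu^G)-k(\mu^S-\mu^G)=x-\mu^G$. Now take norms.

(c) Here $\mu^G=0$, and a sum of an odd number of signs has absolute value at least $1$. \qed

\subsection{Proof of Proposition~\ref{prop:alg}}

Find an observed point $x_0$ that has more than $n/2$ observed points within distance $D'$. Any clean point qualifies. One of these neighbors of $x_0$ is clean, so all clean points lie within $2D'$ of $x_0$. Discard the points outside this ball, and translate so that $x_0$ is the origin. Round the remaining points to the grid $(\zeta/\sqrt d)\mathbb Z^d$. This moves every subset mean by at most $\zeta/2$.

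By a volume comparison, sums of at most $k$ rounded points take at most $(9k(1+D'/\zeta))^d$ values. Scan the points once, and store one subset for each attainable pair of cardinality (at most $k$) and rounded sum. Return the stored $k$-subset whose rounded mean is nearest to $m$. It satisfies $\|\mu^S-m\|\le\|\mu^{S^*}-m\|+\zeta$ for every clean $k$-subset $S^*$. This comparison is the only property of $S$ used in deducing \eqref{eq:main} from \eqref{eq:cover}. \qed

\end{document}
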